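# EFFICIENT ESTIMATION OF DENSITY FUNCTIONALS WITH ROUGH INTEGRANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\theta=\int\phi(f(x))dx$, where $f$ is a density on $\mathbb R^d$ of smoothness $s$ in the supremum and $L^2$ norms. The known function $\phi$ need only have Hölder smoothness $\beta\ge1$ on a compact set of positive levels, and is smoother elsewhere. Near these levels the set where $|\nabla f|\le u$ is assumed to have volume $O(u^\kappa)$; the value $\kappa=0$ imposes no restriction. We construct an estimator that is asymptotically normal and efficient when $s$ exceeds an explicit threshold depending on $d$, $\beta$ and $\kappa$. If $\kappa>0$ the threshold is finite even for Lipschitz $\phi$. For integer $\kappa$ we show that below the threshold there is such a $\phi$ for which the minimax risk is not $O(n^{-1/2})$.

*Key words and phrases:* Density functionals, efficiency, critical points, oscillatory integrals, minimax lower bounds.

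## 1. Introduction

Suppose that we observe independent random vectors $X_1,\dots,X_n$ with a common density $f$ on $\mathbb R^d$, and that for a known function $\phi$ the parameter of interest is

$$\theta=\int\phi(f(x))\,dx. \tag{1.1}$$

For $d=1$, Grübel ((1994), Theorem 2.1) proved that a suitable histogram inserted into (1.1) gives an asymptotically normal estimator with rate $\sqrt n$ and variance $\operatorname{var}\phi'(f(X_1))$. He assumed a weighted Lipschitz condition for $f$ and a bounded continuous second derivative for $\phi$, and left open how far his conditions are necessary.

Later work reduced the smoothness $s$ of $f$ while keeping $\phi$ smooth. With two derivatives of $\phi$, a linear correction of the plug-in estimator works for $s>d/2$; see Kandasamy et al. (2015). With three or more, quadratic corrections reach the optimal threshold $d/4$; see Bickel and Ritov (1988), Birgé and Massart (1995) and Laurent (1996). In the general theory of smooth functionals, smoothness $\beta$ is paired with a preliminary estimator of accuracy $o(n^{-1/(2\beta)})$; see Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). This requirement cannot be met for $\beta=1$. Integrands with an isolated singularity have been treated by Lepski et al. (1999), Butucea et al. (2007) and Han et al. (2020), and at a level without critical points by Chen and Gao (2025).

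Here $\phi$ may be rough at every point of a compact subinterval of an open interval $I$ of positive levels, and $f$ may have critical points at these levels. We measure their abundance by the condition

$$\operatorname{vol}\{x: f(x)\in I,\ |\nabla f(x)|\le u\}\le Lu^\kappa\qquad\text{for all }u>0. \tag{1.2}$$

It holds with $\kappa=d$ if the critical points are nondegenerate, and with the codimension as exponent if they form a nondegenerate critical manifold. We take $\kappa=0$ to mean that (1.2) is not imposed, and we allow $\kappa>0$ only if $s>1$. Let $\beta\ge1$ be the Hölder smoothness of $\phi$, and put

$$\nu=\max\{2-\beta,0\},\qquad r=\min\Big\{s-1,\ \kappa\Big(1-\frac1s\Big),\ \frac\kappa2\Big\}\quad(r=0\text{ if }\kappa=0).$$

We show that Grübel's limit law can be attained, by a different estimator, whenever

$$s>\frac d4+\nu\qquad\text{and}\qquad s(\beta-1+r)>\frac d2 \tag{1.3}$$

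(Theorem 2.1). If $\kappa$ is an integer and either inequality is strictly reversed, then for some such $\phi$ no estimator attains the rate $\sqrt n$ uniformly in $f$ (Theorem 2.2).

For example, let $\kappa=d$. The threshold for estimating $\theta$ efficiently for every Lipschitz $\phi$ with compact support in $I$ is then

$$\frac32\ \ (d=1),\qquad \frac{1+\sqrt5}2\ \ (d=2),\qquad \frac{1+\sqrt7}2\ \ (d=3),\qquad 1+\frac d4\ \ (d\ge4).$$

The cases $\kappa=0$ with $\beta=2$ or $\beta\ge3$ return the known conditions $s>d/2$ and $s>d/4$.

Several of our tools are borrowed. Fourier approximation of $\phi$ followed by unbiased estimation, and priors with matching moments, go back to Lepski et al. (1999). Han et al. (2020) use $U$-statistics for the powers of a smoothed density, and Robins et al. (2008) use corrections at several resolutions. The second construction in Theorem 2.2 adapts that of Birgé and Massart (1995). The term $r$ comes from cancellation in the bias, which we obtain by the method of nonstationary phase (Stein (1993), Chapter VIII).

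Section 2 contains the two theorems and their proofs. Section 3 discusses special cases and what remains open.

## 2. Main results

We begin with the classes of functions. For $s>0$ let $m=\lceil s\rceil-1$. Let $[g]_s$ be the largest Hölder constant of order $s-m$ among the $m$-th derivatives of $g$, and put $\|g\|_{C^s}=[g]_s+\max_{|\alpha|\le m}\|\partial^\alpha g\|_\infty$. Thus $[g]_1<\infty$ means that $g$ is Lipschitz.

Fix a bounded open interval $I$ with $\inf I>0$. The class $\mathcal F=\mathcal F(s,\kappa,I,L)$ consists of the densities that satisfy

$$\|f\|_{C^s}\le L,\qquad \|\partial^\alpha f(\cdot+y)-\partial^\alpha f\|_2\le L|y|^{s-m}\quad(|\alpha|=m,\ |y|\le1), \tag{2.1}$$

and also (1.2) if $\kappa>0$. Note that $\operatorname{vol}\{f\in I\}\le1/\inf I$.

Let $\phi:\mathbb R\to\mathbb R$ satisfy $\phi(0)=0$ and $[\phi]_\beta<\infty$ for some $\beta\ge1$. We consider two cases:

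(a) the support of $\phi$ is a compact subset of $I$;

(b) $\beta\ge2$ and $\kappa=0$.

Grübel's assumptions fall under (b), with $d=s=1$, $\beta=2$ and $\phi$ continued linearly to the left of $0$.

We write $P$ for the distribution of $X_1$, $P_n$ for the empirical measure and $Z_n=\sqrt n(P_n-P)$. The positive constants $C,c$ do not depend on $n$, on $f\in\mathcal F$ or on the index $j$ below.

We now define the estimator. Let $K$ be a smooth kernel supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,m$. Put $K_h=h^{-d}K(\cdot/h)$ and $g_h=K_h*g$. Then $|f|,|f_h|\le M:=L\|K\|_1$ and $\|f_h\|_{C^s}\le C$. For $h\le1$, Taylor's formula gives

$$\|g-g_h\|_\infty\le C\|g\|_{C^s}h^s,\qquad \|f-f_h\|_2\le Ch^s, \tag{2.2}$$

and $\|\nabla(f-f_h)\|_\infty\le Ch^{s-1}$ if $s>1$.

Let $\eta$ be a real Schwartz function on $\mathbb R$ whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Split $\phi$ into frequency bands by

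$$\delta_j=2^{-j},\qquad S_j=\phi*\big(\delta_j^{-1}\eta(\cdot/\delta_j)\big),\qquad \phi_0=S_0,\qquad \phi_j=S_j-S_{j-1}.$$

The second condition in (1.3) allows us to fix $\gamma$ with

$$\frac1{2(\beta+r)}<\gamma<\frac s{2s+d}. \tag{2.3}$$

Let $J=\lfloor\gamma\log_2n\rfloor$. Each band $j\le J$ receives two bandwidths, defined by

$$h_j^d=\frac{(\log n)^3}{n\delta_j^2},\qquad b_j^d=\frac{(\log n)^3}{n\delta_j^{2\nu}}.$$

For large $n$, which we assume throughout,

$$b_j\le h_j,\qquad h_j^s\le n^{-c}\delta_j\qquad(0\le j\le J). \tag{2.4}$$

Dropping the index from $h$ and $b$, put $e=f-f_h$, $\tilde e=f-f_b$ and

$$\Theta_j(\psi;f)=\int\Big\{\psi(f_h)-\psi(0)+\psi'(f_h)e+\tfrac12\psi''(f_h)(e^2-\tilde e^2)\Big\}dx.$$

Since $e^2-\tilde e^2=(f_b-f_h)(2f-f_h-f_b)$, the unsmoothed density enters only linearly.

Let $p_j$ be the Taylor polynomial of $\phi_j$ at $0$ of degree $N=\lfloor\sqrt n\rfloor$. Then $\Theta_j(p_j;f)$ is a linear combination of integrals $\int f_{l_1}\cdots f_{l_k}dx$ with $1\le k\le N$, $l_1\in\{0,b,h\}$ and $l_2,\dots,l_k\in\{b,h\}$. Here $K_0$ is the unit mass at $0$, so that $f_0=f$. Replace each such integral by the average of

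$$\int K_{l_1}(x-X_{i_1})\cdots K_{l_k}(x-X_{i_k})\,dx$$

over distinct $i_1,\dots,i_k$. This gives an unbiased estimator $U_j$ of $\Theta_j(p_j;f)$.

It remains to deal with $\rho=\phi-S_J$. In case (a) put $V=0$. In case (b) let $\tilde f$ be the kernel estimator with bandwidth $h_J$ based on the first $n'=\lfloor n/2\rfloor$ observations, and put

$$V=\int\{\rho(\tilde f)-\rho(0)-\rho'(\tilde f)\tilde f\}dx+\frac1{n-n'}\sum_{i>n'}\rho'(\tilde f(X_i)).$$

Our estimator is $\hat\theta_n=\sum_{j=0}^JU_j+V$.

THEOREM 2.1. *Let $\beta\ge1$, $\phi(0)=0$ and $[\phi]_\beta<\infty$, and assume (a) or (b). If (1.3) holds, then*

$$\sup_{f\in\mathcal F}E\big|\sqrt n(\hat\theta_n-\theta)-Z_n(\phi'\circ f)\big|\to0.$$

*In particular, for every $f\in\mathcal F$,*

$$\sqrt n(\hat\theta_n-\theta)\to_{\rm distr}N(0,\sigma^2),\qquad \sigma^2=\operatorname{var}\phi'(f(X_1)).$$

PROOF. We first bound the derivatives of the pieces, then treat the random part, and finally the bias. We write $\delta$ for $\delta_j$. In case (a), $I'\subset I$ denotes a compact interval whose interior contains the support of $\phi$.

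*Step 1: the pieces.* For $j\ge1$, $\phi_j$ is the convolution of $\phi$ with $\delta^{-1}\zeta(\cdot/\delta)$, where $\zeta=\eta-\frac12\eta(\cdot/2)$. The Fourier transform of $\zeta$ vanishes near $0$. So $\zeta$ has derivatives and primitives of all orders that are Schwartz functions with vanishing moments. Subtracting a Taylor polynomial of $\phi$ inside the convolution gives

$$\|\phi_j^{(k)}\|_\infty\le C_k\delta^{\beta-k}\qquad(j\ge1,\ k\in\mathbb Z), \tag{2.5}$$

where negative $k$ denotes the corresponding primitive.

The Fourier transforms of $\eta$ and $\zeta$ are smooth and supported in $[-2,2]$. Hence $\int(1+|y|)^\beta(|\eta^{(k)}|+|\zeta^{(k)}|)dy\le C3^k$ for $k\ge0$. Therefore, with $C$ independent of $k$,

$$|\phi_j^{(k)}(t)|\le C\delta^\beta(3/\delta)^k\qquad(j,k\ge0,\ |t|\le M). \tag{2.6}$$

In case (a), the rapid decay of $\eta$ and $\zeta$ also gives, for fixed $k\ge0$ and every $A$,

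$$\phi_j^{(k)}(t)=O(\delta^A)\quad\text{uniformly for $t$ bounded away from the support of }\phi. \tag{2.7}$$

For $j\le J$, $k\le N$ and $|t|\le M$, (2.6) yields

$$|p_j^{(k)}(t)-\phi_j^{(k)}(t)|\le C\delta^\beta(3/\delta)^k\sum_{i>N-k}\frac{(3M/\delta)^i}{i!}.$$

We have $1/\delta\le n^\gamma=o(N)$. So the sum is at most $2^{-N/2}$ if $k\le N/2$, and at most $e^{3M/\delta}\le2^k$ otherwise. Thus, on $[-M,M]$,

$$|p_j^{(k)}|\le C\delta^\beta(6/\delta)^k\quad(k\ge0),\qquad |p_j^{(k)}-\phi_j^{(k)}|\le n^{-2}\quad(k\le3). \tag{2.8}$$

As $f,f_h,f_b$ are bounded in $L^1$ and $L^\infty$, it follows that $EU_j=\Theta_j(\phi_j;f)+O(n^{-2})$.

*Step 2: the random part.* Let $D_{jk}$ be the symmetric kernel for which

$$\frac{d^k}{dt^k}\Theta_j(p_j;f+tv)\Big|_{t=0}=\int D_{jk}(y_1,\dots,y_k)\,v(y_1)\cdots v(y_k)\,dy$$

for bounded integrable $v$. Apply the Hoeffding decomposition (van der Vaart (1998), Sections 11.4 and 12.3) to each $U$-statistic in $U_j$. The resulting term of order $k$ is the $U$-statistic of the completely degenerate part of $D_{jk}/k!$. Hence

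$$U_j-EU_j=(P_n-P)D_{j1}+W_j,\qquad EW_j^2\le\sum_{k=2}^N\frac{\|D_{jk}\|^2_{L^2(P^k)}}{k!\,(n/2)^k}.$$

Write $p^{(k)}$ for $p_j^{(k)}(f_h)$. By Leibniz' rule the above derivative is the integral of

$$
\begin{aligned}
&\big\{p^{(k)}+p^{(k+1)}e+\tfrac12p^{(k+2)}(e^2-\tilde e^2)\big\}v_h^k\\
&+k\big\{(p^{(k)}+p^{(k+1)}e)(v-v_h)-p^{(k+1)}\tilde e\,(v-v_b)\big\}v_h^{k-1}\\
&+\tbinom k2p^{(k)}(v_b-v_h)(2v-v_h-v_b)v_h^{k-2}.
\end{aligned}\tag{2.9}
$$

By (2.2) and (2.4), $|e|,|\tilde e|\le Ch^s\le C\delta$. For $k\ge2$, $D_{jk}$ is therefore the symmetrization of a sum of boundedly many kernels

$$\int G(x)K_{l_1}(x-y_1)K_{l_2}(x-y_2)\prod_{i=3}^kK_h(x-y_i)\,dx,$$

with $l_1\in\{0,b,h\}$, $l_2\in\{b,h\}$ and $\|G\|_\infty\le Ck^2\delta^\beta(6/\delta)^k$. For fixed $y_1$, Minkowski's inequality bounds the $L^2(P^{k-1})$-norm of such a kernel by $\|G\|_\infty C^kb^{-d/2}h^{-d(k-2)/2}$. Consequently

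$$EW_j^2\le\frac{C\delta^{2\beta-4}}{n^2b^d}\sum_{k\ge2}\frac{k^4}{k!}\Big(\frac C{nh^d\delta^2}\Big)^{k-2}\le\frac C{n(\log n)^3}.$$

Since $J=O(\log n)$, we get $E|\sum_jW_j|=o(n^{-1/2})$.

For $k=1$, (2.8) and (2.9) give $\|D_{j1}-\phi_j'(f)\|_\infty\le C(\delta^{\beta-2}h^s+n^{-2})\le Cn^{-c}$. So $\sum_jD_{j1}-S_J'(f)$ tends to $0$ uniformly. We claim that

$$\sup_{f\in\mathcal F}P\big(S_J'(f)-\phi'(f)\big)^2\to0. \tag{2.10}$$

For $\beta>1$ this follows from (2.5). If $\beta=1$, then (1.3) forces $\kappa>0$ and $s>1$, so we are in case (a). Then $S_J'\to\phi'$ boundedly and almost everywhere, and uniformly outside $I'$.

Fix $u>0$ and divide $\mathbb R^d$ into cubes of a side $l$ that is small in terms of $u$ and the class. A cube containing a point with $f\in I'$ and $|\nabla f|>u$ lies in $\{f\in I\}$, so there are at most $Cl^{-d}$ such cubes. On each of them some directional derivative of $f$ is at least $u/2$. Integrating along that direction and using (1.2), we obtain for Borel sets $B\subset I'$

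$$\operatorname{vol}\{f\in B\}\le Lu^\kappa+C\operatorname{vol}(B)/(lu).$$

The distributions of $f(X_1)$ are thus absolutely continuous on $I'$, uniformly in $f\in\mathcal F$. In particular $\phi'(f(X_1))$ is defined almost surely, and (2.10) follows from Egorov's theorem.

As $EZ_n(\psi)^2\le P\psi^2$, we have shown that, uniformly in $f$,

$$E\Big|\sqrt n\sum_{j\le J}(U_j-EU_j)-Z_n(\phi'\circ f)\Big|\to0. \tag{2.11}$$

*Step 3: an oscillatory integral.* Put $\mu=\min\{s,\kappa\}$. Let $j\ge0$, $k\in\{0,2,3\}$ and $0<l\le\delta^{1/s}$. Suppose that $|g|\le M$ and $\|w\|_1\le C$. If $\kappa>0$, suppose also that

$$\|g\|_{C^s}\le C,\quad \|g-f\|_\infty\le C\delta,\quad \|\nabla(g-f)\|_\infty\le C\delta^{1-1/s},\quad \|w\|_\infty+l^s\|w\|_{C^s}\le C.$$

We show that for every $\tau>0$

$$\Big|\int\phi_j^{(k)}(g)\,w\,dx\Big|\le C_\tau\,\delta^{\beta-k-\tau}\big\{\min(1,\delta/l)^\mu+\delta^{\kappa/2}\big\}. \tag{2.12}$$

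This follows from (2.6) if $\kappa=0$, if $\delta\ge l$, or if $j$ is bounded. So assume that $\kappa>0$, that $\delta<l$ and that $\delta$ is small. We may also take $\tau$ small. Put

$$\Lambda=\delta^{1/\min(s,2)},\qquad u_*=\delta^{1-\tau}/\Lambda.$$

Take a smooth partition of unity $\{\chi_i\}$ attached to the points $x_i$ of a grid of mesh $\Lambda$. Each $\chi_i$ is supported within distance $C\Lambda$ of $x_i$ and satisfies $|\partial^\alpha\chi_i|\le C_\alpha\Lambda^{-|\alpha|}$. Let $B_i$ be the $\Lambda$-neighbourhood of its support; these sets have bounded overlap. Put $u_i=|\nabla f(x_i)|$. On $B_i$, both $f$ and $g$ are within $C\Lambda$ of $f(x_i)$, and

$$|\nabla f-\nabla f(x_i)|+|\nabla g-\nabla f(x_i)|\le C\delta/\Lambda=C\delta^\tau u_*. \tag{2.13}$$

By (2.7), the indices with $f(x_i)\notin I'$ contribute $O(\delta^A)$ in total to the integral. For all other indices, $B_i\subset\{f\in I\}$.

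Those with $u_i\le u_*$ contribute at most $C\delta^{\beta-k}u_*^\kappa$, by (1.2) and (2.13). If $s\ge2$, then $u_*^\kappa=\delta^{\kappa/2-\kappa\tau}$. If $s<2$, then $u_*^\kappa=\delta^{\kappa(1-1/s)-\kappa\tau}\le\delta^{-\kappa\tau}(\delta/l)^\mu$.

Now let $u_i>u_*$, and put $\lambda=\delta^{1-\tau}/u_i\le\Lambda$. Replace $g,w$ by $g_\lambda,w_\lambda$ in $\int\phi_j^{(k)}(g)w\chi_i\,dx$. By (2.2) and (2.5), this changes the integral by at most

$$C\Lambda^d\delta^{\beta-k}\big(\lambda^s/\delta+\lambda^s/l^s\big)\le C\Lambda^d\delta^{\beta-k}(\lambda/l)^s.$$

Let $\partial$ denote differentiation in the direction of $\nabla f(x_i)$. On the support of $\chi_i$, (2.13) and the bound on $\|w\|_\infty$ give

$$\partial g_\lambda\ge u_i/2,\qquad |\partial^{a+1}g_\lambda|\le C_au_i\lambda^{-a},\qquad |\partial^a(w_\lambda\chi_i)|\le C_a\lambda^{-a}\qquad(a\ge0).$$

The operator $T\psi=\partial(\psi/\partial g_\lambda)$ therefore satisfies $|T^A(w_\lambda\chi_i)|\le C_A(u_i\lambda)^{-A}$. Integrating by parts $A$ times and using (2.5), we get

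$$\Big|\int\phi_j^{(k)}(g_\lambda)w_\lambda\chi_i\,dx\Big|=\Big|\int\phi_j^{(k-A)}(g_\lambda)\,T^A(w_\lambda\chi_i)\,dx\Big|\le C_A\Lambda^d\delta^{\beta-k+A\tau}.$$

The contribution of the index $i$ is also trivially at most $C\Lambda^d\delta^{\beta-k}$. Since $\min(1,z^s)\le z^\mu$, it is at most

$$C\Lambda^d\delta^{\beta-k}\big\{(\delta^{1-\tau}/l)^\mu u_i^{-\mu}+\delta^{A\tau}\big\}.$$

For $u\ge u_*$, (1.2) and (2.13) show that at most $Cu^\kappa\Lambda^{-d}$ of these indices have $u<u_i\le2u$. Summing over dyadic $u$ and using $\mu\le\kappa$ gives $\sum_i\Lambda^du_i^{-\mu}\le C\log(1/\delta)$. Also $\sum_i\Lambda^d\le C$. Taking $A$ large and renaming $\tau$ proves (2.12).

*Step 4: the bias for $j\le J$.* Put $\theta_j=\int\{\phi_j(f)-\phi_j(0)\}dx$. By Taylor's formula,

$$\theta_j-\Theta_j(\phi_j;f)=\frac12\int\phi_j''(f_h)\tilde e^2dx+\frac12\int_0^1(1-t)^2\int\phi_j'''(f_h+te)\,e^3dx\,dt.$$

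We apply (2.12) with $(k,l,w)=(2,b,\tilde e^2/b^{2s})$ and $(k,l,w)=(3,h,e^3/h^{3s})$. Its hypotheses follow from (2.2), (2.4) and the standard product inequality

$$\|g_1g_2\|_{C^s}\le C\big(\|g_1\|_\infty\|g_2\|_{C^s}+\|g_2\|_\infty\|g_1\|_{C^s}\big).$$

For every $\tau>0$ we obtain

$$|\theta_j-\Theta_j(\phi_j;f)|\le C_\tau n^\tau\sum_{(k,l)=(2,b),(3,h)}\delta^{\beta-k}l^{ks}\big\{\min(1,\delta/l)^\mu+\delta^{\kappa/2}\big\}.$$

The factor $n^\tau$ allows us to omit the logarithms from $h$ and $b$ in this bound. Write $\delta=n^{-x}$, where $0\le x\le x_0:=s/(2s+d)$. Each of the four terms is then $n^{-y(x)}$, with $y$ continuous and affine except for a possible break where $\delta=l$. It suffices to check $y>1/2$ at the end points and the breaks. Breaks occur only if $\kappa>0$, and then $s>1$.

- At $x=0$ we have $l=n^{-1/d}$, so $y\ge2s/d>1/2$.
- At $x=x_0$ we have $b\le h=\delta^{1/s}$. The terms increase with $l$, so each is at most $\delta^{\beta+r}$. Thus $y\ge(\beta+r)x_0>1/2$.
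- At the break $\delta=b$ for $k=2$, we have $x=1/(d+2\nu)$ and $y\ge(2s-\nu)/(d+2\nu)$. This exceeds $1/2$ because $s>d/4+\nu$.
- At the break $\delta=h$ for $k=3$, we have $y=(3s+\beta-3)/(d+2)$. With $a=s+\beta-2$, we need $2s+a-2>d/2$. If $a>2$, this follows from $s>d/4$. If $a\le2$, then $2s+a-2=sa+(s-1)(2-a)\ge sa\ge s(\beta-1+r)>d/2$.

Taking $\tau$ small, we conclude that

$$\sum_{j\le J}|EU_j-\theta_j|=o(n^{-1/2}). \tag{2.14}$$

*Step 5: the remaining frequencies.* We have $\theta-\sum_{j\le J}\theta_j=\int\{\rho(f)-\rho(0)\}dx=:\theta_*$.

In case (a), $|S_j(f)-S_j(0)|\le Cf$, so $\theta_*=\sum_{j>J}\theta_j$ by dominated convergence. Let $\chi$ be smooth, equal to $1$ on $I'$ and supported in $I$. The function $(1-\chi)\phi_j-\phi_j(0)$ vanishes at $0$, and its derivative is $O(\delta_j^A)$ by (2.7). Hence

$$\theta_j=\int\phi_j(f)\chi(f)\,dx+O(\delta_j^A).$$

Now (2.12) with $k=0$, $g=f$, $w=\chi(f)$ and $l=\delta_j^{1/s}$ gives $|\theta_j|\le C_\tau\delta_j^{\beta+r-\tau}$. By (2.3), $\theta_*=o(n^{-1/2})$.

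In case (b), $\|\rho'\|_\infty\le C\delta_J^{\beta-1}$ by (2.5). The Lipschitz constant of $\rho'$ is at most $C\delta_J^{\beta-2}$, by (2.5) if $\beta>2$ and directly if $\beta=2$. Conditionally on $\tilde f$, the mean of $V$ is $\int\{\rho(\tilde f)-\rho(0)+\rho'(\tilde f)(f-\tilde f)\}dx$. Also $E\|\tilde f-f\|_2^2\le C\{h_J^{2s}+1/(nh_J^d)\}\le C\delta_J^2$. Therefore

$$E|V-\theta_*|\le C\delta_J^\beta+C\delta_J^{\beta-1}n^{-1/2}=o(n^{-1/2}).$$

All bounds are uniform in $f\in\mathcal F$. Together with (2.11) and (2.14) they prove the first assertion. The second follows from the central limit theorem, since $\phi'(f(X_1))$ is bounded. □

The expansion in Theorem 2.1 is linear in $\phi$, so the two cases can be added. Case (b) with $\beta=3$ requires only $s>d/4$. Under (1.3) we may therefore add to an integrand of type (a) any function that vanishes at $0$ and has a Lipschitz second derivative.

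The limit variance is the efficient one. For bounded $g$ with $Pg=0$, dominated convergence shows that the derivative of $\theta$ along $(1+tg)f$ at $t=0$ is $P(\phi'(f)g)$. So $\sigma^2$ is the nonparametric information bound (van der Vaart (1998), Section 25.3).

We turn to the converse. Let

$$R_n(\phi)=\inf_{T_n}\sup_{f\in\mathcal F}E|T_n-\theta|,$$

where the infimum is over all estimators.

THEOREM 2.2. *Let $\beta\ge1$, let $\kappa\ge0$ be an integer, with $\kappa=0$ if $s\le1$, and let $I_0\subset I$ be a compact interval of positive length. Suppose that*

$$s<\frac d4+\nu\qquad\text{or}\qquad s(\beta-1+r)<\frac d2.$$

*If $L$ is large enough, there are $c>0$ and a function $\phi$ supported in $I_0$, with $[\phi]_\beta<\infty$, such that $\limsup_{n\to\infty}n^{1/2-c}R_n(\phi)=\infty$.*

PROOF. *Step 1: reductions.* Estimators can be added, and $R_n(\phi)\le\|\phi\|_\infty/\inf I$. So $R_n$ is a continuous seminorm on the Banach space of functions supported in $I_0$ with finite $C^\beta$-norm. By the uniform boundedness principle it is enough to find a bounded sequence $\psi_n$ in this space with $R_n(\psi_n)\ge n^{-1/2+2c}$ for large $n$.

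Let $t_0$ be the midpoint of $I_0$, and let $\chi$ be smooth, supported in $I_0$ and equal to $1$ near $t_0$. We use

$$\psi_n(t)=\delta^\beta\chi(t)\sin\big((t-t_0)/\delta+\vartheta\big),\qquad 0<\delta=\delta(n)\le1.$$

These functions are bounded in $C^\beta$, and so uniformly Lipschitz.

Suppose that two priors on $\mathcal F$ give $\theta$ means that differ by $\Delta$, and standard deviations $O(n^{-1/2})$. Suppose also that the two distributions of the sample have total variation distance at most $1/2$. For any estimator, the expected distances from the two means then sum to at least $\Delta/2$. Hence

$$R_n(\psi_n)\ge\Delta/4-O(n^{-1/2}). \tag{2.15}$$

The priors perturb a smooth, compactly supported density $f_*$ in a small neighbourhood of the origin, where $f_*(0)=t_0$. We need two types.

- A *regular* $f_*$ has no critical value in $\bar I$. A translate of a radially decreasing density with maximum above $\sup I$ will do.
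- For $\kappa\le d$, a *critical* $f_*$ satisfies (1.2) and equals $t_0-a|x'|^2$ near the origin, where $a>0$ and $x'=(x_1,\dots,x_\kappa)$. For $\kappa=0$ this means that $f_*$ is constant there.

To construct the second type for $\kappa\ge1$, take a compact smooth submanifold $\Sigma$ without boundary, of codimension $\kappa$, that agrees with $\{x'=0\}$ near the origin. Take $F(\operatorname{dist}(x,\Sigma)^2)$, where $F\ge0$ is smooth, $F(v)=t_0-v$ near $0$, $F'<0$ where $F>0$, and $F$ vanishes beyond a small $v_0$. Then dilate to obtain total mass $1$.

Put $\Phi=(f_*-t_0)/\delta+\vartheta$. Inside the unit cube centred at $0$, fix a small concentric cube $Q'$ and a disjoint translate $Q'+z$. Let $\omega$ be smooth and supported in the interior of the unit cube, with $\int\omega=0$, $\omega=1$ on $Q'$ and $\omega=0$ on $Q'+z$. Let $\xi$ be smooth and supported in $Q'$, with $0\le\xi\le1$ and $\xi(0)=1$. For disjoint cubes $Q_i$ of side $H$, let $Q_i',\omega_i,\xi_i$ be the copies of $Q',\omega,\xi$ obtained by translating and dilating the argument.

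*Step 2: the case $s(\beta-1+r)<d/2$.* Put

$$H=n^{-(1+\tau)/(2s+d)},\qquad\delta=H^s,$$

so that $nH^d\delta^2=n^{-\tau}$. Choose $\tau>0$ so small that $\delta^{\beta+r}\ge n^{-1/2+3c}$ for some $c>0$. Fix an integer $q$ with $q\tau>2(1+\tau)$. We consider the densities

$$f=f_*+\sum_i\big\{\pi\delta Y_i\omega_i+\epsilon_i\big(w_i-w_i(\cdot-Hz)\big)\big\}. \tag{2.16}$$

The $Y_i$ are independent binomial variables with parameters $q$ and $1/2$. Under the first prior $\epsilon_i=(-1)^{Y_i}$, and under the second $\epsilon_i=-(-1)^{Y_i}$. Since $\kappa$ is an integer, one of the following cases applies.

(i) $\kappa=0$, or $s>2$ and $r=\kappa/2$. Then $\kappa<d$. Take $f_*$ critical and $\vartheta=\pi\kappa/4$. Use a number of order $H^{\kappa-d}$ of cubes centred on $\{x'=0\}$, and put $w_i=\delta\xi_i$.

(ii) $\kappa\ge1$ and $r=s-1$. Take $f_*$ regular and $\vartheta=0$. Use a number of order $H^{-d}$ of cubes, and put $w_i=\delta^s\xi_i\cos\Phi$.

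(iii) $\kappa=1$ and $1<s\le2$, so that $r=1-1/s$. Take $f_*$ critical and $\vartheta=0$. Put $u=C_1\delta/H$, which is at least $C_1H$. Use a number of order $uH^{-d}$ of cubes in the slab $u\le x_1\le3u$, and put $w_i=c_1\delta\xi_i\cos\Phi$. Here $C_1$ is a large constant and $c_1$ a small one.

We check that $f\in\mathcal F$. The perturbation in (2.16) is $O(\delta)$ and integrates to zero on each cube, so $f$ is a density for large $n$. The derivatives of order $k$ of $\delta\omega_i$ are $O(H^{s-k})$. The same holds for $w_i$ in (i), and also in (iii), where $|\nabla\Phi|\le C/H$ and $|\nabla^2\Phi|\le C/H^2$. In (ii) the derivatives of $w_i$ are $O(\delta^{s-k})$. Hence $\|f\|_{C^s}$ is bounded. As the support is fixed, (2.1) holds for large $L$.

Next consider (1.2). In (i) with $\kappa\ge1$, the second derivatives of the perturbation tend to $0$. So on a fixed box containing the cubes, the Hessian of $f$ in $x'$ is at most $-a$ times the identity. With the other coordinates fixed, the set where $|\nabla f|\le v$ has diameter at most $2v/a$ in that box, which gives (1.2). In (ii) the gradient of the perturbation tends to $0$. In (iii) it is at most $C(\delta/H+c_1u)\le au$, while $|\nabla f_*|\ge2au$ on the slab. In both cases $|\nabla f|\ge|\nabla f_*|/2$, and (1.2) follows.

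We now compute $\Delta$. Outside $Q_i'$, the value of $f$ at a point of $Q_i$ depends on at most one of $Y_i$ and $\epsilon_i$. Each of these has the same distribution under both priors. On $Q_i'$,

$$\psi_n(f)=\delta^\beta(-1)^{Y_i}\big\{\sin\Phi\cos(w_i/\delta)+\epsilon_i\cos\Phi\sin(w_i/\delta)\big\}.$$

Therefore

$$\Delta=2\delta^\beta\sum_i\int\cos\Phi\,\sin(w_i/\delta)\,dx.$$

In (i) each integral is positive and of exact order $\delta^{\kappa/2}H^{d-\kappa}$. This is clear for $\kappa=0$. For $\kappa\ge1$ it follows from the stationary phase formula for smooth compactly supported $G$,

$$\int_{\mathbb R^\kappa}e^{-it|y|^2}G(y)\,dy=(\pi/t)^{\kappa/2}e^{-i\pi\kappa/4}\{G(0)+o(1)\},\qquad t\to\infty,$$

with $t=aH^2/\delta$ and $G(y)=\int\sin\xi(y,y'')\,dy''$.

In (ii) and (iii), one integration by parts gives $|\int\xi_i\cos2\Phi\,dx|\le CH^d\{\delta/(uH)+\delta/u^2\}$, where $u=1$ in (ii). Thus $\int\xi_i\cos^2\Phi\,dx\ge\frac14\int\xi_i\,dx$ for large $n$ and $C_1$. Moreover $\cos\Phi\,\sin(v\cos\Phi)\ge\frac v2\cos^2\Phi$ for $0\le v\le1$. So $\Delta$ is at least of order $\delta^{\beta+s-1}$ in (ii), and of order $\delta^\beta u$ in (iii).

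In all three cases $\Delta$ is at least a constant times $\delta^{\beta+r}$. Under either prior the cubes make independent changes of size $O(\delta H^d)$ to $\theta$. Its standard deviation is therefore $O(\delta H^{d/2})=O(n^{-1/2})$.

It remains to compare the distributions of the sample. The allocation of the observations to the cubes has the same distribution for all densities (2.16). Given this allocation, the groups of observations in different cubes are independent under both mixtures.

Let $g_{t,\pm}$ be the conditional density on $Q_i$ when $\epsilon_i=\pm1$ and $Y_i$ is replaced by a real number $t\in[0,q]$. If $Q_i$ contains $N_i$ observations, their two mixture densities differ by

$$2^{-q}\sum_{t=0}^q(-1)^t\binom qt\big(g_{t,+}^{\otimes N_i}-g_{t,-}^{\otimes N_i}\big). \tag{2.17}$$

Apart from the factor $2^{-q}$ and a sign, this is a $q$-th difference in $t$. Its $L^1$-norm is thus at most $2\sup_{t,\pm}\|\partial_t^qg_{t,\pm}^{\otimes N_i}\|_1$.

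The density $g_{t,\pm}$ is affine in $t$, and its score is centred and $O(\delta)$. So $\partial_t^qg_{t,\pm}^{\otimes N_i}/g_{t,\pm}^{\otimes N_i}$ is $q!$ times a sum of $\binom{N_i}q$ mutually orthogonal products of $q$ scores. The $L^1$-norm of (2.17) is therefore at most $C\binom{N_i}q^{1/2}\delta^q$. Since $E\binom{N_i}q\le(CnH^d)^q$, the total variation distance is at most

$$CH^{-d}(nH^d\delta^2)^{q/2}\le Cn^{1+\tau-q\tau/2}\to0.$$

Now (2.15) completes this case.

*Step 3: the case $s<d/4+\nu$ and $s(\beta-1+r)\ge d/2$.* First note that $\nu>0$ implies $s>1$. Otherwise $d/2\le s(\beta-1)<1$, so $d=1$ and

$$s-\nu=s+\beta-2\ge2\sqrt{s(\beta-1)}-1\ge\sqrt2-1>1/4,$$

a contradiction.

Take $f_*$ regular, $\vartheta=\pi/2$ and $H=c_2n^{-2/(4s+d)}$. Put $\delta=1$ if $\nu=0$, and $\delta=C_2H$ if $\nu>0$. The set $\{\sin\Phi\ge3/4\}$ occupies a proportion bounded away from zero of a fixed small ball about the origin. For large $C_2$ we can therefore choose a number of order $H^{-d}$ of cubes on which $\sin\Phi\ge1/2$.

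We compare $f_*$ with $f_*+H^s\sum_i\epsilon_i\omega_i$, where the $\epsilon_i$ are independent uniform signs. These densities lie in $\mathcal F$ for large $n$ and $L$, since the perturbation is bounded in $C^s$ and its gradient tends to $0$ if $s>1$. As $H^s/\delta\to0$,

$$\Delta=\delta^\beta\sum_i\int\sin\Phi\,\{1-\cos(H^s\omega_i/\delta)\}\,dx$$

is at least of order $\delta^{\beta-2}H^{2s}$, that is, of order $n^{-(4s-2\nu)/(4s+d)}$. Here $(4s-2\nu)/(4s+d)<1/2$ because $s<d/4+\nu$. The standard deviation of $\theta$ is $O(H^{s+d/2})=O(n^{-1/2})$.

Put $a_i=H^{2s}\int\omega_i^2/f_*\le CH^{2s+d}$. The $\chi^2$-divergence of the mixture from $f_*^{\otimes n}$ equals

$$E\Big(1+\sum_i\epsilon_ia_i\Big)^n-1\le\prod_i\cosh(na_i)-1\le\exp(Cn^2H^{4s+d})-1.$$

This is below $1$ for small $c_2$, so the total variation distance is at most $1/2$. Again (2.15) applies. □

## 3. Discussion

Under Grübel's assumptions on the density we have $d=s=1$ and $\kappa=0$. Away from level zero his two derivatives of $\phi$ can then be replaced by any $\beta>3/2$, and by Theorem 2.2 the value $3/2$ cannot be lowered uniformly over such densities. If $\beta=2$ is kept, the threshold for $s$ is $1/2$.

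For Lipschitz integrands of type (a) and $\kappa>0$, condition (1.3) reads

$$s>\max\Big\{1+\frac d4,\ \ \frac{1+\sqrt{1+2d}}2,\ \ 1+\frac d{2\kappa},\ \ \frac d\kappa\Big\}.$$

The first two terms are present even without critical points, and the last two are the price of allowing them. For $\kappa=d$ this price is paid only in dimension one, where the threshold rises from $(1+\sqrt3)/2$ to $3/2$. Some condition like (1.2) is indispensable: with $\kappa=0$ and $\beta=1$, Theorem 2.2 applies for every $s$.

Condition (1.2) also helps for integrands of type (a) with $\beta=2$. If $\kappa=d\ge3$, it lowers the threshold from $d/2$ to $\max\{d/4,\sqrt{d/2}\}$. From dimension eight on, this is the threshold for infinitely differentiable integrands.

Several questions are not settled here. We have not treated equality in (1.3), and the lower bound is proved only for integer $\kappa$. That bound concerns an unfavourable $\phi$ of the given smoothness, so a particular integrand may be easier. Singularities at level zero, as for the entropy, are not covered; see Han et al. (2020). Finally, our estimator uses $s$, $\beta$ and $\kappa$, and it involves $U$-statistics of growing order. We do not claim that a histogram or kernel plug-in estimator attains the same thresholds.

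## References

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā Ser. A*, **50**, 381–393.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density, *Ann. Statist.*, **23**, 11–29.

Butucea, C., Mougeot, M. and Tribouley, K. (2007). Functional approach for excess mass estimation in the density model, *Electron. J. Stat.*, **1**, 449–472.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces, arXiv:2604.01470.

Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals, arXiv:2507.12673.

Grübel, R. (1994). Estimation of density functionals, *Ann. Inst. Statist. Math.*, **46**, 67–75.

Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls, *Ann. Statist.*, **48**, 3228–3250.

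Kandasamy, K., Krishnamurthy, A., Póczos, B., Wasserman, L. and Robins, J. (2015). Influence functions for machine learning: nonparametric estimators for entropies, divergences and mutual informations, arXiv:1411.4342.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models, arXiv:2310.16129.

Laurent, B. (1996). Efficient estimation of integral functionals of a density, *Ann. Statist.*, **24**, 659–681.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields*, **113**, 221–253.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals, *IMS Collections*, **2**, 335–421.

Stein, E. M. (1993). *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press, Princeton.

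van der Vaart, A. W. (1998). *Asymptotic Statistics*, Cambridge University Press, Cambridge.
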